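\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[numbers,sort,square]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\auc}{AUC}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbb{I}[#1]}

\title{Feature Cross Search without Submodularity:\\ An Approximation Scheme for Latent Class Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
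\maketitle

\begin{abstract}
Feature cross search asks for $k$ features whose Cartesian product maximizes the normalized area under the curve (AUC) of a linear model. Chen, Esfandiari, Fu, Mirrokni and Yu showed that the problem is hard in general and gave a $(1-1/e)$-approximation under the na\"ive Bayes assumption. Under that assumption, however, crossing features is no better than using them separately. We study latent class models, in which the features and the label are independent given a hidden variable with $r$ values. Already for $r=4$, crossing can be essential and the objective need not be submodular.

We give a deterministic polynomial-time $(1-\eps)$-approximation algorithm for every fixed $r$ and $\eps$. The error is relative, and there is no assumption on the vocabulary sizes, the separation of the classes or the size of the optimum. The proof rests on a structural theorem: for any $r$ product measures, a randomized function of an additive statistic, with a number of outputs that depends only on $r$ and $\eps$, retains a $1-\eps$ fraction of the total variation norm of every linear combination of the measures. We also show that, unless $\mathsf P=\mathsf{NP}$, the scheme cannot be made fully polynomial, and that even a $2^{-n^{0.99}}$-approximation is impossible if the hidden variable is replaced by a hidden Markov chain with four states.
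\end{abstract}

\section{Introduction}

Crossing a set of categorical features means replacing them by one feature whose value is the tuple of their values. Crosses let a linear model express interactions, and there are industrial systems that search for them automatically~\cite{autocross}. Chen, Esfandiari, Fu, Mirrokni and Yu~\cite{chen} began the theory of this search. They asked for the cross of at most $k$ out of $n$ features that has the largest normalized AUC. They proved that this problem is as hard to approximate as densest $k$-subgraph. They also proved that the objective is monotone and submodular when the features are independent given the label, so that the greedy algorithm is a $(1-1/e)$-approximation.

Their algorithm does not reach the situations in which one wants a cross. Under na\"ive Bayes the optimal score, the log-likelihood ratio, is a sum of one term per feature. A linear model on the uncrossed features is then already optimal. For an example in which crossing matters, take two hidden fair bits and let the label be their parity. Suppose that some features are noisy readings of the first bit and others are noisy readings of the second. Each reading is useless alone, while a cross of enough readings of both bits predicts the label almost perfectly. Now add $k$ features that each reveal the label with a tiny probability and are blank otherwise. The greedy algorithm selects exactly these, and obtains an arbitrarily small fraction of the optimum.

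This example is a \emph{latent class model}~\cite{lazarsfeld}, or a mixture of product distributions: all observed variables are independent given a hidden variable with $r$ values. Na\"ive Bayes has $r=2$, the example has $r=4$, and every distribution on a finite product space is such a model for some $r$. For this reason Amiridi, Kargas and Sidiropoulos~\cite{amiridi} proposed these models as a basis for feature selection. To recover submodularity, they maximize the information about the hidden variable in place of the information about the label.

We show that the true objective can be maximized to within a factor $1-\eps$ in polynomial time, for every fixed $r$ and $\eps$. This improves the ratio $1-1/e$ of~\cite{chen}, and it does so in models with arbitrary interactions through the hidden variable. We complement the algorithm with two hardness results.

Section~\ref{sec:results} states the results and outlines the proofs, and Section~\ref{sec:prelim} collects basic facts. The hardness results are in Section~\ref{sec:hard}. Section~\ref{sec:alg} derives the algorithm from a structural theorem, which is proved in Section~\ref{sec:sketch} and the appendices. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open questions.

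\subsection{Problem Statement and Our Contributions}\label{sec:results}

Let $U$ be a set of $n$ features. Feature $a$ is a random variable $X_a$ with a finite vocabulary $V_a$, and the label $C\in\{0,1\}$ takes both values with positive probability. For $A\subseteq U$, the crossed feature $X_A=(X_a)_{a\in A}$ takes values in $V_A=\prod_{a\in A}V_a$. Its law given $C=i$ is $P_i^A$. A linear model on $X_A$ is an arbitrary score function on $V_A$. Its AUC is the probability that a random positive example scores higher than an independent random negative one, with ties counted as one half.

\begin{definition}[Normalized AUC~\cite{chen}]
Let $\auc^*(A)$ be the largest AUC of a score function on $V_A$, and let $F(A)=2\auc^*(A)-1$. \emph{Feature cross search} is the problem of maximizing $F(A)$ subject to $|A|\le k$.
\end{definition}

The function $F$ is monotone, and by \cite[Observation~1]{chen},
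\begin{equation}\label{eq:commutator}
F(A)=d_{TV}\bigl(P_1^A\times P_0^A,\;P_0^A\times P_1^A\bigr).
\end{equation}
Throughout, the input is the list of probability tables of a model, with rational entries, and $L$ is its length in bits. The constants hidden by $O_r(\cdot)$ are computable functions of $r$.

We first state what cannot be achieved.

\begin{theorem}[Proof in Section~\ref{sec:hard}]\label{thm:hard}
Suppose that $\mathsf P\ne\mathsf{NP}$.
\begin{enumerate}
\item[(a)] Feature cross search has no $(1-\eps)$-approximation algorithm with running time polynomial in $L$ and $1/\eps$, even under na\"ive Bayes.
\item[(b)] For every $\gamma\in(0,1)$, it has no polynomial-time $2^{-n^{1-\gamma}}$-approximation algorithm when the features are the emissions of a time-inhomogeneous hidden Markov chain with four states and the label is a function of the last state.
\end{enumerate}
\end{theorem}

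Our main result concerns a hidden state that does not change from one feature to the next.

\begin{assumption}[Latent classes]\label{asm:latent}
There is a random variable $Z\in[r]$ such that $C$ and all the $X_a$ are mutually independent given $Z$.
\end{assumption}

\begin{theorem}\label{thm:main}
Fix $r$ and $\eps\in(0,1)$. Under Assumption~\ref{asm:latent}, a deterministic polynomial-time algorithm finds a set $A$ with $|A|\le k$ and
\[
F(A)\ge(1-\eps)\max_{|B|\le k}F(B).
\]
Its running time is $L^{\exp(O_r(\eps^{-4r^2}))}$. The same holds when the features have non-negative rational costs and the constraint is a bound on the total cost.
\end{theorem}

Some restriction on $r$ is necessary, because the instances that~\cite{chen} builds from a graph with $m$ edges satisfy Assumption~\ref{asm:latent} with $r=4m$.

We prove the theorem in a setting that does not mention the label. An \emph{experiment of order $r$} is a map $p$ from a finite set to $\R_{\ge0}^r$ with $\sum_xp(x)=\one$, the all-ones vector. Its coordinates $p^1,\dots,p^r$ are probability measures, which we call its \emph{components}. Vectors in $\R^r$ are always multiplied coordinatewise. The product of two experiments is $(p\otimes q)(x,y)=p(x)q(y)$. An experiment defines a seminorm on $\R^r$,
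\[
N_p(v)=\sum_x|\langle v,p(x)\rangle|=\Bigl\|\sum_{j}v_jp^j\Bigr\|_1 .
\]
Given an experiment $p_a$ on $V_a$ for every $a\in U$, we write $p_A=\bigotimes_{a\in A}p_a$ and $N_A=N_{p_A}$.

\begin{proposition}[Proof in Section~\ref{sec:alg}]\label{prop:list}
Given experiments $(p_a)_{a\in U}$ of order $r$, feature costs and $\eps\in(0,1)$, one can compute in time $L^{\exp(O_r(\eps^{-4r}))}$ a list of subsets of $U$ with the following property. For every $v\in\R^r$ and every budget, the list contains a set within the budget that maximizes $N_A(v)$, among all sets within the budget, up to a factor $1-\eps$. If a rational $v$ and a budget are part of the input, such a set is found within the same time bound.
\end{proposition}

The main difficulty is relative error. The quantity $N_A(v)$ can be exponentially small, and it can be what remains after much larger terms cancel. For one given set $A$, it can be estimated by compressing the experiment after each feature~\cite{fu}. Each of the $n$ compressions must then be accurate to within about $\eps/n$, which leaves far too many compressed experiments for a dynamic program over all sets. Theorem~\ref{thm:hard}(b) shows that this accumulation of errors is a real obstacle. We avoid it by approximating only once, with an object whose law can be updated exactly.

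For an integer $D\ge2$, a real number $t$ and $y\in\{0,\dots,D-1\}$, define the Fej\'er probabilities
\[
K_D(y\mid t)=\Bigl|\frac1D\sum_{m=0}^{D-1}e^{2\pi\mathrm{i}m(t-y)/D}\Bigr|^2 .
\]
They describe a random rounding of $t$ modulo $D$ (see Section~\ref{sub:fejer}).

\begin{definition}[Sketch]
A \emph{counter} on $B\subseteq U$ consists of a modulus $D\ge2$ and increments $\theta_a:V_a\to\frac1n\Z$ for $a\in B$. On input $x\in V_B$ it outputs $y$ with probability $K_D(y\mid\sum_{a\in B}\theta_a(x_a))$. A \emph{sketch} is a list of counters whose outputs are drawn independently given $x$. Its \emph{size} is the product of the moduli. If $K(y\mid x)$ is the law of the joint output, the \emph{output experiment} is $(Kp_B)(y)=\sum_xK(y\mid x)p_B(x)$. The sketch is \emph{$\lambda$-faithful} if $N_{Kp_B}(v)\ge\lambda N_B(v)$ for all $v\in\R^r$.
\end{definition}

\begin{theorem}[Proof in Section~\ref{sec:sketch}]\label{thm:sketch}
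For every $r$ and $\eps\in(0,1)$ there is $Q(r,\eps)=\exp(O_r(\eps^{-4r}))$ such that, for all experiments $(p_a)_{a\in U}$ of order $r$, every $B\subseteq U$ has a $(1-\eps)$-faithful sketch of size at most $Q(r,\eps)$.
\end{theorem}

The size does not depend on the number of features, on the vocabularies or on the probabilities. The law of a sketch is determined by boundedly many Fourier coefficients, and each of them is a product over the features. Our algorithm searches for the set and its sketch together, by dynamic programming over these products.

The proof of Theorem~\ref{thm:sketch} has three steps. First, we measure a likelihood vector $z$ by the norm of the operator $v\mapsto zv$ with respect to $N_B$. An absolute error in this norm is a relative error in the objective, whatever the cancellations. We show that $B$ splits into $O(r^2)$ pieces, each of which is a single feature or has bounded expected operator norm.

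Second, suppose that the components of $p_B$ are close to each other. A convexity argument shows that, in the operator norm, the log-likelihood vector of a bounded piece consists of a few jumps and a sum of small terms with bounded mean and variance. Boundedly many counters record both.

Third, if the components move apart many times along $B$, then an initial segment of $B$ separates some set of components from the others. We prove that this separation holds with relative error for all linear combinations. The rest of $B$ is then handled by induction on $r$.

Theorem~\ref{thm:main} follows from Proposition~\ref{prop:list} by taking two copies of the model.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha_j=\Pr[Z=j\mid C=1]$ and $\beta_j=\Pr[Z=j\mid C=0]$. Define experiments of order $r^2$ on $V_a\times V_a$, and a vector $v$, by
\[
p_a^{ij}(x,y)=\Pr[X_a=x\mid Z=i]\,\Pr[X_a=y\mid Z=j],\qquad v_{ij}=\alpha_i\beta_j-\beta_i\alpha_j .
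\]
By Assumption~\ref{asm:latent}, $\sum_{i,j}v_{ij}p_A^{ij}=P_1^A\times P_0^A-P_0^A\times P_1^A$. So \eqref{eq:commutator} gives $F(A)=\frac12N_A(v)$, and Proposition~\ref{prop:list} applies.
\end{proof}

The label enters this proof only through $v$. Also, with one copy of the model, $d_{TV}(P_1^A,P_0^A)=\frac12N_A(\alpha-\beta)$. This gives two further consequences.

\begin{corollary}
Fix $r$ and $\eps$. From the laws of the features given $Z$ alone, one can compute in polynomial time a list of crosses that contains a $(1-\eps)$-approximate solution for every $k$ and every label satisfying Assumption~\ref{asm:latent}. Moreover, Theorem~\ref{thm:main} holds with $F(A)$ replaced by $d_{TV}(P_1^A,P_0^A)$, the normalized balanced accuracy of the best classifier.
\end{corollary}

\section{Preliminaries}\label{sec:prelim}

\subsection{Experiments and Seminorms}

Let $e_1,\dots,e_r$ be the standard basis of $\R^r$. Every experiment has $N_p(e_j)=1$. By the triangle inequality, $N_{Kp}\le N_p$ for every channel $K$. In particular, $N_A\le N_B$ for $A\subseteq B$. From the definitions,
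\begin{equation}\label{eq:product}
N_{p\otimes q}(v)=\sum_yN_p\bigl(q(y)v\bigr).
\end{equation}
Hence $N_{p'}\ge\lambda N_p$ implies $N_{p'\otimes q}\ge\lambda N_{p\otimes q}$. If we concatenate sketches of two disjoint sets, extending the increments by zero, the output experiment is the product of the two output experiments. So a $\lambda$-faithful and a $\lambda'$-faithful sketch combine into a $\lambda\lambda'$-faithful sketch of the union, and the sizes multiply.

We use two standard facts about a normed space of dimension at most $r$. It has an \emph{Auerbach basis}, that is, a basis of unit vectors whose coordinate functionals have norm one. Its unit sphere has a $\delta$-net of at most $(1+2/\delta)^r$ unit vectors.

\subsection{Fej\'er Rounding}\label{sub:fejer}

Expanding the square gives
\begin{equation}\label{eq:fejer}
K_D(y\mid t)=\sum_{|m|<D}\frac{D-|m|}{D^2}\,e^{2\pi\mathrm{i}m(t-y)/D},
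\end{equation}
so $\sum_yK_D(y\mid t)=1$. If $t$ is an integer, the output is $t\bmod D$ with probability one. In general, let $\Delta$ be the distance from $y-t$ to $D\Z$. Summing the geometric series gives $K_D(y\mid t)\le(D\sin(\pi\Delta/D))^{-2}\le1/(4\Delta^2)$. Therefore, for $h\ge1$,
\begin{equation}\label{eq:tail}
\Pr[\Delta>h]\le2\sum_{i\ge0}\frac1{4(h+i)^2}\le\frac1h .
\end{equation}

\section{Hardness Results}\label{sec:hard}

We reduce from independent set. We first build a na\"ive Bayes instance with an inverse-polynomial gap, and then amplify the gap by the usual device of taking a parity.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a graph with $n_0$ vertices and maximum degree $d\ge1$, and an integer $1\le k\le n_0$. List its edges, and add singleton sets to the list until every vertex lies in exactly $d$ members. Append the same list in reverse order. Call the result $E_1,\dots,E_m$, so that $E_{m+1-i}=E_i$. For a vertex $a$, let $b_a\in\{0,\frac1m,\dots,1\}$ be a random variable with
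\[
\Pr[b_a\ge i/m]=\frac{m-i+\ind{a\in E_i}}{m},\qquad i=1,\dots,m .
\]
These numbers lie in $[0,1]$ and do not increase with $i$. The mean $\mu=\E b_a\ge\frac14$ does not depend on $a$. Neither does $\sum_{i:a\in E_i}(m-i)=d(m-1)$. Hence there is a number $h$ such that independent samples $b_a$ and $b'_{a'}$ satisfy
\begin{equation}\label{eq:min}
\E\min(b_a,b'_{a'})=\frac1m\sum_i\Pr[b_a\ge i/m]\Pr[b_{a'}\ge i/m]=h+\frac{|\{i:a,a'\in E_i\}|}{m^3}.
\end{equation}

Put $\eta=1/(40n_0^3m^3)$ and $g=\eta^2/m^3$. In this proof we write labels as signs. Let the label be uniform, and let the features be independent given the label. Feature $a$ is blank with probability $1-\eta$. Otherwise it shows a fresh sample $b_a$ and a sign that equals the label with probability $(1+b_a)/2$. For $\kappa\in\{1,2\}$, let $T_\kappa(A)$ be the total variation distance between the two conditional laws of $\kappa$ conditionally independent copies of $X_A$. Flipping the signs in the second copy in \eqref{eq:commutator} shows that $F(A)=T_2(A)$.

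The blanks and the samples $b_a$ are observed and are independent of the label. So $T_\kappa(A)$ is the average of the distance conditioned on them. Suppose that $u$ entries are not blank, with samples $b_1,\dots,b_u$. For $u=0,1,2$ the conditional distance is $0$, $b_1$ and $\max(b_1,b_2)$, respectively. In these cases it equals $\sum_ib_i-\sum_{i<j}\min(b_i,b_j)$. For $u\ge3$ it differs from this expression by at most $1+\binom u2\le4\binom u3$, and $4\E\binom u3\le(2n_0\eta)^3=g/5$. If $|A|=k$ and $A$ spans $e(A)$ edges, then \eqref{eq:min} gives
\[
\bigl|T_\kappa(A)-t_\kappa+2\kappa^2g\,e(A)\bigr|\le\frac g5,\qquad
t_\kappa=\kappa k\eta\mu-\eta^2\Bigl[\binom{\kappa k}2h+k\binom\kappa2\frac{2d}{m^3}\Bigr].
\]
Let $t_\kappa^*=t_\kappa-g/5$. Since \eqref{eq:min} is at most one, the bracket is at most $\binom{\kappa k}{2}$, and so $0<\kappa k\eta\mu(1-4\kappa k\eta)\le t^*_\kappa\le1$. For $|A|=k$ we conclude that
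\begin{equation}\label{eq:gap}
T_\kappa(A)\ge t^*_\kappa\ \text{ if $A$ is independent},\qquad T_\kappa(A)\le(1-g)t^*_\kappa\ \text{ otherwise}.
\end{equation}
Take $\kappa=2$. If an independent set of size $k$ exists, then any $(1-g/2)$-approximate solution, padded to size $k$, is one. This proves (a).

For (b), we claim that every $A$ that is not an independent set of size $k$ satisfies
\begin{equation}\label{eq:lagrange}
T_1(A)\le(1-g)\,t_1^*\,e^{|A|/k-1}.
\end{equation}
For $|A|=k$ this is \eqref{eq:gap}. Otherwise $x=|A|/k$ has $|x-1|\ge1/k$, so $xe^{1-x}\le e^{-1/(6k^2)}\le1-1/(8k^2)\le1-5k\eta$. Total variation is subadditive over products, so
\[
T_1(A)\le xk\eta\mu\le k\eta\mu(1-5k\eta)e^{x-1}\le(1-g)t_1^*e^{x-1}.
\]

Now take $M$ independent copies of the instance, with labels $C_1,\dots,C_M$. Let the new label be $C_1\cdots C_M$ and the new budget be $Mk$. This is a hidden Markov model with $n=Mn_0$ features, whose state throughout copy $i$ is $(C_i,\,C_1\cdots C_i)$. Let $A_i$ be the part of $A$ in copy $i$. The difference of the two conditional laws of $X_A$ is $2^{1-M}$ times the product of the corresponding differences in the copies. Their distance is therefore $\prod_iT_1(A_i)$. By \eqref{eq:commutator}, $F(A)$ lies between this distance and twice this distance.

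If an independent set of size $k$ exists, the optimum is at least $(t_1^*)^M$. If $|A|\le Mk$ and no $A_i$ is such a set, then \eqref{eq:lagrange} gives $F(A)\le2e^{-gM}(t_1^*)^M$. For $M=\lceil(2n_0/g)^{1/\gamma}\rceil$ we have $gM\ge2n^{1-\gamma}$, so $2e^{-gM}<2^{-n^{1-\gamma}}$. A $2^{-n^{1-\gamma}}$-approximation algorithm would thus find an independent set of size $k$ in polynomial time.
\end{proof}

\section{Reformulating the Search via Sketches}\label{sec:alg}

Here we derive Proposition~\ref{prop:list} from Theorem~\ref{thm:sketch}. We need a way to shorten a list of vectors that is safe under cancellation. The next lemma is a version, with costs, of the coresets for directional width of Agarwal, Har-Peled and Varadarajan~\cite{ahv}.

\begin{lemma}[Pruning, proof in Appendix~\ref{app:prune}]\label{lem:prune}
Let $P$ be a list of vectors in $\mathbb Q^s$, each with a cost. Suppose that the entries have a common denominator and numerators of at most $b$ bits. For $\delta\in(0,1)$, one can compute in polynomial time a sublist $P'$ of size at most $\mathrm{poly}(s,b)\,(5s/\delta)^s$ with the following property. For every $z\in P$ and every seminorm $g$, some $z'\in P'$ costs no more than $z$ and satisfies $g(z)\le(1+\delta)g(z')$.
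\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
Let $\eps'=\eps/4$ and $Q=Q(r,\eps')$. We run the procedure below for each list of moduli $D_1,\dots,D_d$ with product at most $Q$, and pool the results. Note that $d\le\log_2Q$. Increments matter only modulo the moduli. So a sketch of $A$ is a choice of vectors $\theta_a(x)$, for $a\in A$ and $x\in V_a$, from a grid $\Theta$ of at most $n^dQ$ points.

\emph{Signatures.} Let $\mathcal M=\{m\in\Z^d:|m_l|<D_l\text{ for all }l\}$, so that $|\mathcal M|\le Q^2$. Put $\chi_m(\theta)=\exp(2\pi\mathrm{i}\sum_lm_l\theta_l/D_l)$. By \eqref{eq:fejer},
\[
K(y\mid x)=\sum_{m\in\mathcal M}\kappa_{y,m}\prod_{a\in A}\chi_m(\theta_a(x_a)),
\]
where the coefficients $\kappa_{y,m}$ have absolute value at most one and do not depend on $A$ or $\theta$. Approximate each $\kappa_{y,m}$ and each $\chi_m(\theta)$, to within $\eps'/((n+1)Q^3)$, by complex numbers $\hat\kappa_{y,m}$ and $\hat\chi_m(\theta)$ in the unit disc with dyadic real and imaginary parts. Let $\hat K(y\mid x)$ be the real part of the resulting expression. Then $\sum_y|\hat K(y\mid x)-K(y\mid x)|\le\eps'$ for every $x$.

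The \emph{signature} $\sigma(A,\theta)$ consists of the vectors
\[
\sigma_m=\prod_{a\in A}\ \sum_{x\in V_a}\hat\chi_m(\theta_a(x))\,p_a(x)\in\mathbb C^r,\qquad m\in\mathcal M .
\]
For $v\in\R^r$ define a real seminorm on the space of signatures by
\[
\Phi_v(\sigma)=\sum_y\Bigl|\operatorname{Re}\sum_{m,j}\hat\kappa_{y,m}v_j\sigma_{m,j}\Bigr| .
\]
Expanding the product gives $\Phi_v(\sigma(A,\theta))=\sum_y|\sum_x\hat K(y\mid x)\langle v,p_A(x)\rangle|$. This differs from $N_{Kp_A}(v)$ by at most $\eps'N_A(v)$. Therefore
\begin{align}
\Phi_v(\sigma(A,\theta))&\le(1+\eps')N_A(v)&&\text{for every sketch},\label{eq:upper}\\
\Phi_v(\sigma(A,\theta))&\ge(1-2\eps')N_A(v)&&\text{for a $(1-\eps')$-faithful sketch}.\label{eq:lower}
\end{align}

\emph{The dynamic program.} Let $t=n+\sum_a|V_a|$ and $\delta=\eps'/t$. To prune a list means to apply Lemma~\ref{lem:prune} with this $\delta$. We maintain a list $P$ of signatures, each stored with its cost and the choices that produced it. Initially $P$ contains the signature of the empty set. For each feature $a$ in turn, do the following.
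\begin{enumerate}
\item Form the list of pairs $(\sigma,0)$ for $\sigma\in P$, adding the cost of $a$ to each.
\item For each $x\in V_a$ in turn, replace every pair $(\sigma,\sigma')$ by the $|\Theta|$ pairs
\[
\bigl(\sigma,\ (\sigma'_m+\hat\chi_m(\theta)\,p_a(x)\,\sigma_m)_{m\in\mathcal M}\bigr),\qquad\theta\in\Theta,
\]
and prune the list of pairs.
\item Add the second entries of the remaining pairs to $P$, and prune $P$.
\end{enumerate}
The output consists of the sets stored in the final lists. It does not depend on $v$ or on the budget. Given these, we return the set within the budget whose stored signature has the largest $\Phi_v$.

\emph{Correctness.} Let $A$ be optimal. Let $\theta$ be a $(1-\eps')$-faithful sketch of $A$ given by Theorem~\ref{thm:sketch}, and consider the run with its moduli. At any point of the run, following the remaining choices of $(A,\theta)$ applies a fixed real-linear map to the current signature or pair, and adds a fixed cost. The final value of $\Phi_v$ is thus a seminorm of the current entry. By Lemma~\ref{lem:prune}, at each pruning we can pass to a surviving entry that costs no more and loses at most a factor $1+\delta$ in this seminorm. There are $t$ prunings. By \eqref{eq:lower}, some final entry within the budget has
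\[
\Phi_v\ge(1+\delta)^{-t}(1-2\eps')N_A(v)\ge(1-3\eps')N_A(v).
\]
By \eqref{eq:upper}, the returned set $A'$ has $N_{A'}(v)\ge(1-\eps)N_A(v)$.

\emph{Running time.} The pairs lie in a real space of dimension at most $4rQ^2$. Their entries have absolute value at most one and a common denominator of $\mathrm{poly}(L,\log(Q/\eps))$ bits. So all lists have size $(LQ/\eps)^{O(rQ^2)}$, and the total time is $L^{\exp(O_r(\eps^{-4r}))}$.
\end{proof}

\section{Faithful Sketches of Product Experiments}\label{sec:sketch}

In this section we prove Theorem~\ref{thm:sketch}. We may assume, here and in the appendices, that all probabilities $p_a^j(x)$ are positive. Indeed, for fixed $n$ and fixed vocabularies there are only finitely many sketches of size at most $Q$, once increments are reduced modulo the moduli. If we approximate the given experiments by positive ones, a single sketch is $(1-\eps)$-faithful along a subsequence. It is then $(1-\eps)$-faithful in the limit.

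The following expansion is used twice. It is an algebraic form of the recursion, eliminating one component at a time, that appears in the work of Kwon et al.~\cite{kwon} and Feng et al.~\cite{ffyz}.

\begin{lemma}[Expansion]\label{lem:newton}
Let $B_1,\dots,B_M$ partition $B$, and write $B_S=\bigcup_{i\in S}B_i$. If $v$ is supported on a non-empty set $J\subseteq[r]$, then
\[
\sum_jv_jp_B^j=\sum_{S\subseteq[M],\,|S|<r}\nu_S\otimes\bigotimes_{i\notin S}p_{B_i}^{\,j(S,i)},
\]
where each $j(S,i)$ lies in $J$, and $\nu_S$ is a signed measure on $V_{B_S}$ with $\|\nu_S\|_1\le2^{|S|}N_{B_S}(v)$. In particular,
\begin{equation}\label{eq:newton}
N_B(v)\le\sum_S\|\nu_S\|_1\le(2M+1)^{r-1}\max_{|S|<r}N_{B_S}(v).
\end{equation}
\end{lemma}

\begin{proof}
By discarding the other components we may assume that $J=[r]$. Fix an outcome and let $z_i=p_{B_i}(x_{B_i})$. Expand the product $z_1\cdots z_M$ from left to right, keeping a pointer $j$ that starts at $1$. At position $i$ write $z_i=z_{i,j}\one+(z_i-z_{i,j}\one)$, and advance the pointer in the branch that takes the second summand. A branch that takes the second summand $r$ times is zero, because the $j$-th such factor vanishes in coordinate $j$. The other branches are indexed by the sets $S=\{i_1<\dots<i_s\}$, with $s<r$, of positions at which the second summand is taken. Taking the inner product with $v$ gives the identity, with
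\[
\nu_S(x_{B_S})=\Bigl\langle v,\ \prod_{l=1}^s\bigl(z_{i_l}-z_{i_l,l}\one\bigr)\Bigr\rangle .
\]
Multiplying out gives $2^s$ terms. Up to sign, each is the product of a probability measure with $\sum_jv_jp^j_{B_T}$ for some $T\subseteq S$. Each therefore has norm at most $N_{B_S}(v)$. Finally, $\sum_{s<r}\binom Ms2^s\le(2M+1)^{r-1}$.
\end{proof}

Let $\tau=1/(8r)$. Call a set $B$ \emph{weak} if $N_B(e_j-e_1)\le\tau$ for all $j$. The empty set is weak, and so is every subset of a weak set. The first two lemmas below provide sketches for single features and for weak sets. The third shows what many sets that are not weak achieve together. We write $v_J$ for $v$ with the coordinates outside $J$ set to zero. In all three lemmas, $\eps\in(0,1)$.

\begin{lemma}[Single features, proof in Appendix~\ref{app:single}]\label{lem:single}
A single feature has a $(1-\eps)$-faithful sketch of size at most $(1+4r/\eps)^r$.
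\end{lemma}

\begin{lemma}[Weak sets, proof in Appendix~\ref{app:weak}]\label{lem:weak}
A weak set has a $(1-\eps)$-faithful sketch of size $\exp(O_r(\eps^{-3r}))$.
\end{lemma}

\begin{lemma}[Separation, proof in Appendix~\ref{app:sep}]\label{lem:sep}
There is $M=O_r(\log(2/\eps))$ with the following property. If $B$ is a disjoint union of $M$ sets that are not weak, then there is a non-empty $J\subsetneq[r]$ such that
\[
N_B(v)\ge(1-\eps)\bigl(N_B(v_J)+N_B(v_{J^c})\bigr)\qquad\text{for all }v\in\R^r .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
We use induction on $r$. For $r=1$ every experiment has $N_p(v)=|v|$, so the sketch with no counters is $1$-faithful.

Let $r\ge2$ and $\lambda=1-\eps/3$, and take $M$ from Lemma~\ref{lem:sep} for accuracy $\eps/3$. Go through the features of $B$, adding each to a current block, and close the block as soon as it is not weak. Stop when $M$ blocks have been closed or $B$ is exhausted. Let $B'$ be the set of features visited and $B''=B\setminus B'$. A closed block is a weak set plus one feature. So $B'$ is a disjoint union of at most $2M$ weak sets and single features. Lemmas~\ref{lem:single} and~\ref{lem:weak}, with accuracy $\eps/(6M)$, give a $\lambda$-faithful sketch $K'$ of $B'$. The logarithm of its size is $O_r(M(M/\eps)^{3r})=O_r(\eps^{-4r})$. If $B''$ is empty we are done.

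Otherwise $B'$ is the union of $M$ closed blocks, and Lemma~\ref{lem:sep} gives a set $J$. Apply the induction hypothesis to $B''$ twice, with accuracy $\eps/3$: once keeping only the components in $J$, and once keeping only those in $J^c$. Put the counters of both sketches into one sketch of $B''$, and let $q$ be its output experiment, of order $r$. Discarding counters is a channel, so $N_q(v)\ge\lambda N_{B''}(v)$ whenever $v$ is supported on $J$ or on $J^c$. Coordinatewise multiplication preserves these supports. Using \eqref{eq:product} in each of the first three steps, we get
\begin{align*}
N_{K'p_{B'}\otimes q}(v)&\ge\lambda N_{p_{B'}\otimes q}(v)
\ge\lambda^2\bigl(N_{p_{B'}\otimes q}(v_J)+N_{p_{B'}\otimes q}(v_{J^c})\bigr)\\
&\ge\lambda^3\bigl(N_B(v_J)+N_B(v_{J^c})\bigr)\ge(1-\eps)N_B(v).
\end{align*}
So the concatenated sketch is $(1-\eps)$-faithful. The logarithm of its size is at most $O_r(\eps^{-4r})+2\max_{s<r}\log Q(s,\eps/3)=O_r(\eps^{-4r})$.
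\end{proof}

\section{Other Related Works}\label{sec:related}

Krause and Guestrin~\cite{kg05} used submodularity to select conditionally independent observations by information gain. In~\cite{kg09} they showed that computing the value of information is $\#\mathsf P$-hard in na\"ive Bayes models and that optimizing it is $\mathsf{NP}^{\mathsf{PP}}$-hard in polytrees. They also gave exact algorithms for sums of local rewards when the selectable variables themselves form a Markov chain. In Theorem~\ref{thm:hard}(b) the chain is hidden and only its emissions can be selected.

A recent line of work estimates, with relative error, the total variation distance between two \emph{given} distributions. For product distributions see~\cite{fgjw,fll}. For mixtures of product distributions there are randomized schemes by Feng, Fu, Yang and Zhang~\cite{ffyz} and by Bhattacharyya, Cormode, Fu and Meel~\cite{bcfm}, and a deterministic scheme by Fu~\cite{fu}. These results evaluate our objective on one set, and do not address the choice among exponentially many sets. The seminorm $N_p$ is the support function of the zonotope used in~\cite{fu}. Lemma~\ref{lem:single} is essentially the compression step of that paper, which goes back to the approximation of zonoids by zonotopes~\cite{blm}.

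Li and Deshpande~\cite{li} approximated utility functions by short exponential sums, so that expectations factor over independent items. They obtained additive approximation schemes for stochastic optimization. Our signatures use the same factorization, and Theorem~\ref{thm:sketch} is what makes the error relative. The division of a log-likelihood into small terms and jumps is classical in the theory of limit experiments~\cite{lecam}; we carry it out in a norm adapted to the cancellations. The output law of a counter is that of quantum phase estimation~\cite{cleve}. Aaronson and Drucker~\cite{aaronson} used accumulated small rotations to detect an arbitrarily small bias in a coin with a quantum memory of constant size.

\section{Conclusion}\label{sec:conclusion}

Feature cross search has a polynomial-time approximation scheme whenever the features and the label are independent given a hidden variable with boundedly many values. The proof replaces submodularity by the existence of faithful sketches of bounded size. Unless $\mathsf P=\mathsf{NP}$, the scheme cannot be made fully polynomial, and it does not extend to hidden Markov models.

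The algorithm takes the model as input, and the exponent in its running time is far too large for practice. We have not determined the best dependence on $r$ and $\eps$. We also do not know whether Theorem~\ref{thm:main} holds when, given the hidden variable, the features form a Markov chain or tree with bounded vocabularies.

\begin{thebibliography}{99}

\bibitem{aaronson} S.~Aaronson and A.~Drucker. Advice coins for classical and quantum computation. In \emph{ICALP}, 2011.

\bibitem{ahv} P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan. Approximating extent measures of points. \emph{Journal of the ACM}, 51(4), 2004.

\bibitem{amiridi} M.~Amiridi, N.~Kargas, and N.~D. Sidiropoulos. Information-theoretic feature selection via tensor decomposition and submodularity. arXiv:2010.16181, 2020.

\bibitem{ak} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74(1), 2008.

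\bibitem{bcfm} A.~Bhattacharyya, G.~Cormode, Y.~Fu, and K.~S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.

\bibitem{blm} J.~Bourgain, J.~Lindenstrauss, and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Mathematica}, 162, 1989.

\bibitem{chen} L.~Chen, H.~Esfandiari, G.~Fu, V.~S. Mirrokni, and Q.~Yu. Feature cross search via submodular optimization. In \emph{ESA}, LIPIcs 204, pages 31:1--31:16, 2021. Numbering follows the arXiv version.

\bibitem{cleve} R.~Cleve, A.~Ekert, C.~Macchiavello, and M.~Mosca. Quantum algorithms revisited. \emph{Proceedings of the Royal Society A}, 454, 1998.

\bibitem{ffyz} W.~Feng, Y.~Fu, M.~Yang, and A.~Zhang. On computing total variation distance between mixtures of product distributions. arXiv:2605.03839, 2026.

\bibitem{fgjw} W.~Feng, H.~Guo, M.~Jerrum, and J.~Wang. A simple polynomial-time approximation algorithm for the total variation distance between two product distributions. \emph{TheoretiCS}, 2, 2023.

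\bibitem{fll} W.~Feng, L.~Liu, and T.~Liu. On deterministically approximating total variation distance. In \emph{SODA}, 2024.

\bibitem{fu} Y.~Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

\bibitem{kg05} A.~Krause and C.~Guestrin. Near-optimal nonmyopic value of information in graphical models. In \emph{UAI}, 2005.

\bibitem{kg09} A.~Krause and C.~Guestrin. Optimal value of information in graphical models. \emph{Journal of Artificial Intelligence Research}, 35, 2009.

\bibitem{kwon} J.~Kwon, Y.~Efroni, C.~Caramanis, and S.~Mannor. Reward-mixing MDPs with few latent contexts are learnable. In \emph{ICML}, 2023.

\bibitem{lazarsfeld} P.~F. Lazarsfeld and N.~W. Henry. \emph{Latent Structure Analysis}. Houghton Mifflin, 1968.

\bibitem{lecam} L.~Le~Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

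\bibitem{li} J.~Li and A.~Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In \emph{FOCS}, 2011.

\bibitem{autocross} Y.~Luo, M.~Wang, H.~Zhou, Q.~Yao, W.-W. Tu, Y.~Chen, W.~Dai, and Q.~Yang. AutoCross: Automatic feature crossing for tabular data in real-world applications. In \emph{KDD}, 2019.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:prune}}\label{app:prune}

\begin{proof}
We use the exchange rule for barycentric spanners~\cite{ak}. Scan $P$ in order of non-decreasing cost. Maintain a basis $u_1,\dots,u_h$ of the span of the vectors scanned so far, made of vectors that we have kept. Let $z$ be the next vector.

If $z$ is outside the span, keep it and append it to the basis. If $z=\sum_i\lambda_iu_i$ with $|\lambda_i|>2$ for some $i$, keep it and put it in the place of $u_i$ in the basis. In both cases a new phase begins. Otherwise $\lambda\in[-2,2]^h$. Divide this cube into at most $(5s/\delta)^s$ cells of side at most $\delta/s$, and keep $z$ if it is the first vector of the current phase to fall in its cell.

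If $z$ is discarded and $z''$ is the vector kept for its cell, then $g(z)\le g(z'')+\delta\max_ig(u_i)$. The vectors on the right were all kept and cost no more than $z$. The one with the largest value of $g$ serves as $z'$.

It remains to count the phases. After clearing the denominator, the $h$-dimensional volume spanned by the basis lies between $1$ and $(\sqrt s\,2^b)^s$. Each exchange more than doubles it, and $h$ increases at most $s$ times. So there are $O(s^2(b+\log s))$ phases.
\end{proof}

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}

We first show that a channel loses little if the direction of the likelihood vector can be recovered from its output.

\begin{lemma}[Decoding]\label{lem:decode}
Let $p$ be an experiment whose values lie in a subspace with a norm $\|\cdot\|$, and let $K$ be a channel. Suppose that there are numbers $\rho(x)\ge0$ and vectors $u(y)$ in the subspace such that
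\[
\sum_{x,y}K(y\mid x)\,\|p(x)-\rho(x)u(y)\|\le\eta/2 .
\]
Then every seminorm $g\le\|\cdot\|$ satisfies $\sum_yg((Kp)(y))\ge\sum_xg(p(x))-\eta$.
\end{lemma}

\begin{proof}
By the triangle inequality, both sums are within $\eta/2$ of $\sum_{x,y}K(y\mid x)\rho(x)g(u(y))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
On the span of the vectors $p_a(x)$, use the dual norm $\|z\|_*=\sup\{\langle v,z\rangle:N_a(v)\le1\}$, where $N_a=N_{p_a}$. Let $(v_l)$ represent an Auerbach basis of $\R^r/\ker N_a$. Then $\|z\|_*\le\sum_l|\langle v_l,z\rangle|$. So the numbers $\rho(x)=\|p_a(x)\|_*$ have sum at most $\sum_lN_a(v_l)\le r$.

Let $u(0),\dots,u(D-1)$ be an $\eps/(2r)$-net of the unit sphere, with $D\le(1+4r/\eps)^r$. Let $\theta_a(x)$ be the index of a net point nearest to $p_a(x)/\rho(x)$. The counter with modulus $D$ outputs this index exactly. For $N_a(v)>0$, Lemma~\ref{lem:decode} with $\eta=\eps$ and $g(z)=|\langle v,z\rangle|/N_a(v)$ gives $N_{Kp_a}(v)\ge(1-\eps)N_a(v)$. For $N_a(v)=0$ there is nothing to prove.
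\end{proof}

\section{Proof of Lemma~\ref{lem:weak}}\label{app:weak}

Fix a weak set $B$ and write $N=N_B$. For $z\in\R^r$ let
\[
\|z\|=\inf\{\lambda\ge0:N(zv)\le\lambda N(v)\text{ for all }v\}\in[0,\infty],\qquad\cA=\{z:\|z\|<\infty\}.
\]
Taking $v=e_j$ shows that $\|z\|\ge|z_j|$. Thus $\cA$ is a subalgebra of $\R^r$, and $\|\cdot\|$ is a norm on it with $\|\one\|=1$ and $\|zz'\|\le\|z\|\|z'\|$. For $E\subseteq B$ put
\[
w(E)=\sum_{x\in V_E}\|p_E(x)\| .
\]
We have $w(\emptyset)=1$, and $w$ is monotone by the triangle inequality. Call $E$ \emph{tame} if $w(E)\le\Gamma$, where $\Gamma=r^2(2r^2+1)^{r-1}$.

\subsection{Cutting into Tame Sets}

\begin{lemma}\label{lem:cut}
The set $B$ is a disjoint union of at most $2r^2$ tame sets and single features.
\end{lemma}

\begin{proof}
We claim that among any $M=r^2$ disjoint subsets $B_1,\dots,B_M$ of $B$, one is tame. Since $w$ is monotone, we may enlarge $B_M$ so that the sets partition $B$. Consider the finite set $P$ of vectors $\sum_x\phi(x)p_{B_S}(x)$, where $|S|<r$ and $\phi:V_{B_S}\to\{-1,1\}$. It satisfies
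\[
\max_{|S|<r}N_{B_S}(v)=\max_{z\in P}|\langle v,z\rangle| .
\]
Choose from $P$ a basis of its span with the largest volume. By Cramer's rule, every element of $P$ has coordinates in $[-1,1]$ in this basis. The basis has at most $r$ vectors, and each comes from a set $S$ of size at most $r-1$. Some index $i\in[M]$ belongs to none of these sets. Every basis vector $z$ then has $|\langle v,z\rangle|\le N_{B\setminus B_i}(v)$ for all $v$. So \eqref{eq:newton} gives $N\le(\Gamma/r)N_{B\setminus B_i}$. By \eqref{eq:product},
\[
\sum_xN\bigl(p_{B_i}(x)v\bigr)\le\frac\Gamma r\sum_xN_{B\setminus B_i}\bigl(p_{B_i}(x)v\bigr)=\frac\Gamma rN(v)\qquad\text{for all }v .
\]
In particular, multiplication by $p_{B_i}(x)$ preserves $\ker N$. If $(v_l)$ represents an Auerbach basis of $\R^r/\ker N$, it follows that $\|p_{B_i}(x)\|\le\sum_lN(p_{B_i}(x)v_l)$. Summing over $x$ gives $w(B_i)\le\Gamma$, which proves the claim.

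Now go through the features of $B$, and close the current block as soon as it is not tame. By the claim, fewer than $r^2$ blocks are closed. Each of them is a tame set plus one feature, and the remaining block is tame.
\end{proof}

\subsection{Fluctuations of a Tame Set}

Fix a tame set $E\subseteq B$. Draw $X$ from the first component $p_E^1$, and define
\[
\xi_a=\frac{p_a(X_a)}{p_a^1(X_a)},\qquad t_a=\|\xi_a-\one\|,\qquad\lambda_a=\E\min(t_a,t_a^2)\qquad(a\in E).
\]
The $\xi_a$ are independent and have mean $\one$. They lie in $\cA$ because $w(\{a\})\le\Gamma$.

\begin{lemma}\label{lem:fluct}
We have $\sum_{a\in E}\lambda_a=O_r(1)$.
\end{lemma}

\begin{proof}
Order $E$. Fix $a\in E$, let $E'$ be the set of its predecessors, and put $W=\prod_{b\in E'}\xi_b$. Then $\E\|W\|=w(E')\le\Gamma$ and $\E|W_j-1|=N_{E'}(e_j-e_1)\le\tau$. By Markov's inequality, the event
\[
G=\{\|W\|\le4\Gamma\text{ and }W_j\ge1/2\text{ for all }j\}
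\]
has probability at least $1-\frac14-2r\tau=\frac12$. The identity $\prod_j(\one-W/W_j)=0$ holds in every coordinate. On $G$ it expresses $W^{-1}$ as a polynomial in $W$ of degree less than $r$, with coefficients at most $3^r$ in absolute value. So $\|W^{-1}\|=O_r(1)$ on $G$.

Let $|\cdot|$ be the Euclidean norm in the coordinates of an Auerbach basis of $\cA$. It is within a factor $r$ of $\|\cdot\|$. The function $\psi(z)=\sqrt{1+|z|^2}$ has Hessian at least $\psi^{-3}$ times the identity. Hence
\[
\beta(z,h)=\psi(z+h)-\psi(z)-\nabla\psi(z)\cdot h
\]
is non-negative, and there is $c_r>0$ such that $\beta(z,h)\ge c_r|h|^2$ when $\|z\|\le4\Gamma$ and $|h|\le1$. Since $\beta$ is convex in $h$ and vanishes at $h=0$, we get $\beta(z,h)\ge c_r\min(|h|,|h|^2)$ for these $z$ and all $h$.

Take $z=W$ and $h=W(\xi_a-\one)$. Given $W$, the vector $h$ has mean zero. On $G$ we have $t_a\le\|W^{-1}\|\|h\|=O_r(|h|)$. Since $G$ is independent of $\xi_a$, there is $c_r'>0$ with
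\[
\E\psi(W\xi_a)-\E\psi(W)=\E\beta(W,h)\ge c'_r\lambda_a .
\]
The left-hand sides telescope as $a$ runs through $E$. Their sum is at most $\E\psi(\prod_{a\in E}\xi_a)\le1+r\Gamma$.
\end{proof}

\subsection{Sketching a Tame Set}

\begin{lemma}\label{lem:tame}
For $\eta\in(0,1)$, the tame set $E$ has a sketch $K$ of size $\exp(O_r(\eta^{-3r}))$ such that, for every experiment $q$ with $N_q\le N$ and every $v$,
\[
N_{q\otimes Kp_E}(v)\ge N_{q\otimes p_E}(v)-\eta N(v).
\]
\end{lemma}

\begin{proof}
\emph{Small terms and jumps.} Say that $a$ \emph{jumps} if $t_a>1/2$. In that case put $s_a=0$ and $\rho_a=\|\xi_a\|$. Otherwise put $s_a=\log\xi_a$ and $\rho_a=1$; the power series of the logarithm shows that $s_a\in\cA$. Let $s=\sum_as_a$ and $R=\prod_a\rho_a$, and let $\nu$ be the number of jumps. Then
\begin{equation}\label{eq:factor}
p_E(X)=p_E^1(X)\,R\,\omega,\qquad\text{where}\quad\omega=e^s\prod_{a\text{ jumps}}\frac{\xi_a}{\|\xi_a\|}\quad\text{and}\quad\|\omega\|\le e^{\|s\|}.
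\end{equation}

\emph{An exponential moment.} Let $T=\|s\|+\nu$. We show that
\begin{equation}\label{eq:moment}
\E[Re^{2T}]\le\Lambda
\end{equation}
for a constant $\Lambda\ge1$ that depends only on $r$. If $a$ jumps, then $t_a\le2\min(t_a,t_a^2)$ and $\rho_a\le1+t_a\le3t_a$. If it does not, then $\|s_a-(\xi_a-\one)\|\le t_a^2$ and $\|s_a\|\le2t_a\le1$. Since $\E\xi_a=\one$, these bounds give
\[
\E\bigl[\rho_a\ind{a\text{ jumps}}\bigr]\le6\lambda_a,\qquad\|\E s_a\|\le2\lambda_a,\qquad\E\|s_a\|^2\le4\lambda_a .
\]
Let $(\ell_i)$ be the coordinate functionals of an Auerbach basis of $\cA$. Let $\ell=2\sum_i\pm\ell_i$ for some choice of signs, so that $|\ell(z)|\le2r\|z\|$. Using $e^y\le1+y+e^{2r}y^2$ for $|y|\le2r$, we obtain
\[
\E\bigl[\rho_ae^{\ell(s_a)+2\ind{a\text{ jumps}}}\bigr]\le\E e^{\ell(s_a)}+6e^2\lambda_a\le1+O_r(\lambda_a).
\]
By independence and Lemma~\ref{lem:fluct}, $\E[Re^{\ell(s)+2\nu}]=O_r(1)$. Since $\|s\|\le\sum_i|\ell_i(s)|$, summing over the at most $2^r$ choices of signs proves \eqref{eq:moment}.

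\emph{The counters.} Define
\[
H=\lceil\log(16\Lambda/\eta)\rceil,\qquad\delta=\frac{\eta}{4\Lambda e^{H+1}(4r+H)} .
\]
Take a $\delta$-net of the unit sphere of $\cA$, and assign each jump to a net point nearest to $\xi_a/\|\xi_a\|$. The sketch has two kinds of counters. In both, the increment of $a$ is a function of $X_a$ alone.
\begin{itemize}
\item For each net point, a counter of modulus $H+1$ counts the jumps assigned to that point.
\item For each $i$, a counter of modulus $D=\lceil2(H+3)/\delta^2\rceil$ has increments $\ell_i(s_a)/\delta^2$, rounded to the nearest multiple of $1/n$.
\end{itemize}
The size is at most $(H+1)^{(1+2/\delta)^r}D^r$. This is $\exp(O_r(\eta^{-3r}))$, because $1/\delta=O_r(\eta^{-2}\log(2/\eta))$.

\emph{Decoding.} Given an output $y$, let $\hat s\in\cA$ be the vector whose $i$-th Auerbach coordinate is $\delta^2$ times the representative in $(-D/2,D/2]$ of the $i$-th counter of the second kind. Let $y_z$ be the output of the counter of the net point $z$. Put
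\[
u(y)=e^{\hat s}\prod_zz^{y_z}\quad\text{if }\|\hat s\|\le H+1,\qquad u(y)=0\quad\text{otherwise}.
\]
We always have $\|u(y)\|\le e^{H+1}$. Let $Y$ be the output on input $X$. We bound the expectation of $\|\omega-u(Y)\|$ given $X$.

If $T>H$, it is at most $e^T+e^{H+1}\le4e^{2T-H}$.

Suppose that $T\le H$. Then the counters of the first kind return the exact counts. The total of the $i$-th counter of the second kind is within $1/2$ of $\ell_i(s)/\delta^2$, because $|E|\le n$. By \eqref{eq:tail}, with probability at least $1-r\delta$ each of these counters has an output with a representative within $1/\delta$ of its total. That representative has absolute value at most $(H+2)/\delta^2<D/2$, so it is the one used by the decoder. In this case $\|\hat s-s\|\le2r\delta\le1$, and hence $\|e^{\hat s}-e^s\|\le2r\delta e^{H+1}$. Replacing the at most $H$ unit vectors in \eqref{eq:factor} by their net points changes their product by at most $H\delta$. So $\|\omega-u(Y)\|\le e^{H+1}(2r+H)\delta$. In the remaining case, which has probability at most $r\delta$, we have $\|\omega-u(Y)\|\le2e^{H+1}$. The conditional expectation is therefore at most $e^{H+1}(4r+H)\delta$.

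By \eqref{eq:moment}, which also gives $\E R\le\Lambda$,
\[
\E\bigl[R\,\|\omega-u(Y)\|\bigr]\le4\Lambda e^{-H}+\Lambda e^{H+1}(4r+H)\delta\le\eta/2 .
\]
By \eqref{eq:factor}, this is the hypothesis of Lemma~\ref{lem:decode} with $\rho(x)=p_E^1(x)R(x)$. For $z\in\cA$ we have $N_q(zv)\le N(zv)\le\|z\|N(v)$. If $N(v)=0$, both sides of the claimed inequality are therefore zero. Otherwise the claim follows from \eqref{eq:product} and Lemma~\ref{lem:decode} with $g(z)=N_q(zv)/N(v)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Cut $B$ as in Lemma~\ref{lem:cut}, and let $\eta=\eps/(2r^2)$. Sketch the single features by Lemma~\ref{lem:single} and the tame sets by Lemma~\ref{lem:tame}, all with accuracy $\eta$. Replace the pieces by their output experiments one at a time. Every intermediate product, and every product $q$ of some of its factors, is obtained from $p_B$ by a channel, so its seminorm is at most $N$. Each replacement therefore lowers the seminorm at $v$ by at most $\eta N(v)$. The total loss is at most $\eps N(v)$, and the total size is $\exp(O_r(\eps^{-3r}))$.
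\end{proof}

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

\begin{proof}
Let $B_1,\dots,B_M$ be the sets, and put $\gamma=\tau/(4r)$. Since $B_i$ is not weak, there is an event $G_i\subseteq V_{B_i}$ whose probabilities under two of the components differ by more than $\tau/2$. When the $r$ numbers $p_{B_i}^j(G_i)$ are sorted, two consecutive ones differ by at least $2\gamma$. So there are $t_i\in[0,1]$ and a non-empty $J_i\subsetneq[r]$ with
\[
p_{B_i}^j(G_i)\ge t_i+\gamma\quad(j\in J_i),\qquad p_{B_i}^j(G_i)\le t_i-\gamma\quad(j\notin J_i).
\]
There is a set $I$ of $m\ge M/2^r$ indices $i$ that share the same set $J_i=J$. Define
\[
G=\Bigl\{x\in V_B:\sum_{i\in I}\bigl(\ind{x_{B_i}\in G_i}-t_i\bigr)>0\Bigr\}.
\]

Fix $v$, and let $\mu=\sum_{j\in J}v_jp_B^j$ and $\mu'=\sum_{j\notin J}v_jp_B^j$. Expand $\mu$ by Lemma~\ref{lem:newton}. Consider the term of a set $S$, and fix the outcome on $B_S$. The other blocks are independent, and each follows a component in $J$. If $m\gamma\ge4r$, the sum that defines $G$ has mean at least $(m-r)\gamma-r\ge m\gamma/2$. By Hoeffding's inequality, $G^c$ then has probability at most $e^{-m\gamma^2/2}$. Integrating against $|\nu_S|$, summing over $S$ and using \eqref{eq:newton}, we get
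\[
|\mu|(G^c)\le(2M+1)^{r-1}e^{-m\gamma^2/2}\,N_B(v_J).
\]
For a suitable $M=O_r(\log(2/\eps))$ we have $m\gamma\ge4r$, and the right-hand side is at most $\frac\eps2\|\mu\|_1$. In the same way, $|\mu'|(G)\le\frac\eps2\|\mu'\|_1$. Hence
\[
N_B(v)=\|\mu+\mu'\|_1\ge|\mu|(G)-|\mu'|(G)+|\mu'|(G^c)-|\mu|(G^c)\ge(1-\eps)\bigl(\|\mu\|_1+\|\mu'\|_1\bigr).\qedhere
\]
\end{proof}

\end{document}
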